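# Pruning the Online Ensemble to Three Base Learners

Claude

*Autonomous unpublished manuscript*

***Abstract*—Algorithms for changing data streams usually obtain optimal dynamic regret by training about $\log T$ models side by side. HANOL, a method for online label shift with new classes, is pruned to three models in practice, but its regret analysis covers only the full ensemble. This paper proves that three models suffice under a different, randomized rule. The result holds for general convex Lipschitz losses that are fixed in advance and observed through unbiased estimates. With three projected-gradient learners, the expected dynamic regret is $\mathcal O(\sqrt{TP_T}+\sqrt T\log^8T)$ against every comparator sequence, where $P_T$ is its unknown path length. This is minimax optimal once $P_T\ge\log^{16}T$. With at most $4\log^*T$ learners, the minimax rate $\mathcal O(\sqrt{T(1+P_T)})$ holds for every $P_T$. The main idea is to test all step sizes at all time scales on a single model, whose step size undergoes rare random bursts.**

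***Index Terms*—Data stream, dynamic regret, ensemble pruning, online convex optimization, online label shift.**

## I. Introduction

A model deployed on a data stream must keep up with its environment. The frequencies of known classes drift, and new classes appear. Online gradient descent can follow such changes if its step size matches their speed, but that speed is unknown. The standard remedy is an *online ensemble*, which trains one model for each of about $\log T$ step sizes and combines their outputs.

Each member of the ensemble is a full model. For this reason Qian et al. [1], in their study of *new class in online label shift* (N-OLS), prune their algorithm HANOL to three base learners, and they observe little loss of accuracy. Their regret bound, however, is proved for the unpruned ensemble. Thinning the usual grid to $N$ step sizes weakens the standard bound by a factor $T^{\Theta(1/N)}$. It is therefore unclear whether a fixed number of models can retain the guarantee of the whole ensemble.

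The obstacle is that a step size must be run for some time before it can be judged. A spare model can try the candidates in turn, but while it runs a long test of a small step size, it misses short episodes of rapid change. Interrupting the long test appears to require saving its state, and nested interruptions then require more and more models.

This paper shows that the state need not be saved. Short tests can be run on the same model as long ones, provided they are rare enough. The resulting algorithm has three base learners, and its regret is minimax optimal up to an additive term of order $\sqrt T\log^8T$. Iterating the construction removes that term with at most $4\log^*T$ learners, where $\log^*$ is the iterated logarithm.

*Organization:* Earlier work is reviewed in Section II, and the setting is stated in Section III. Section IV describes the algorithm, Section V gives the theorems and proofs, and Section VI concludes.

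## II. Related Work

### A. Learning Under Online Label Shift

Wu et al. [2] adapt a classifier to an unlabeled stream through an unbiased risk estimator. Bai et al. [3] add an online ensemble and obtain dynamic regret $\mathcal O(\max\{V_T^{1/3}T^{2/3},\sqrt T\})$, where $V_T$ is the variation of the label distribution. HANOL [1] carries this approach over to new classes.

Other methods track the label distribution directly, by online regression [4] or by wavelet-based restarts [5]. They need few classifiers, but they rely on observing a noisy copy of the quantity that drifts. General convex losses provide no such signal.

### B. The Cost of Online Ensembles

Zinkevich [6] introduced dynamic regret against arbitrary comparators. Zhang et al. [7] established the minimax rate $\Theta(\sqrt{T(1+P_T)})$ and attained it with $\Theta(\log T)$ base learners.

Two works are closest to the present one. Zhao et al. [8] reduce the number of projections to one per round, while still storing and updating $\Theta(\log T)$ learners. Lu and Hazan [9] single out this overhead as the main open problem of the area. They use $\mathcal O(\epsilon^{-1}\log\log T)$ learners to obtain regret $\widetilde{\mathcal O}(|I|^{(1+\epsilon)/2})$ on every interval $I$, and their dynamic regret bounds for curved losses lose a factor $T^\epsilon$. A single learner has recently been shown to adapt to unknown curvature [10], but that result concerns static regret.

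### C. Discussion With Previous Works

Several ingredients below are borrowed:

- Dyadic windows are used in [11].
- Randomly scheduled tests at many scales come from non-stationary bandits and reinforcement learning [12], [13]. In [13], an interrupted learner is paused and stored.
- The multiplicative rule that protects a default prediction follows [14].
- Testing by betting is described in [15].
- Champion and challenger models under a budget appear in [16].

The new step is to superpose all tests on one model. It rests on a comparison between gradient runs with different step sizes (Lemma 1(b)), and on a coupling that turns the evidence gathered by this model into an actual reduction of loss (Lemma 3).

## III. Problem Formulation

Let $\mathcal W\subset\mathbb R^d$ be closed and convex, with diameter at most $\Gamma$. Convex risks $R_1,\dots,R_T$ on $\mathcal W$ are fixed in advance. In round $t$ the learner outputs $w_t\in\mathcal W$ and then receives an estimate $\widehat R_t$.

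*Assumption 1:* The sequence $(\widehat R_t)$ is independent of the learner's random coins. Each $\widehat R_t$ is $G$-Lipschitz, with $\|\nabla\widehat R_t\|_2\le G$. Given the earlier estimates, $\widehat R_t(w)$ has mean $R_t(w)$, and the mean of $\nabla\widehat R_t(w)$ is a subgradient of $R_t$ at $w$.

The case $\widehat R_t=R_t$ is online convex optimization with an oblivious adversary. The estimates need not be convex. This matters in N-OLS, where risk rewriting produces negative weights.

For a nonrandom sequence $u_1,\dots,u_T\in\mathcal W$, which may depend on all the risks, define
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(R_t(w_t)-R_t(u_t)\big),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|_2 .$$

A *base learner* is one stored point of $\mathcal W$. In each round it evaluates $\widehat R_t$ at that point and takes one step
$$y_{t+1}=\Pi_{\mathcal W}\big[y_t-a_t\nabla\widehat R_t(y_t)\big].\tag{1}$$
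Between rounds it may be overwritten by a copy of another base learner. The algorithms below store no other vectors.

By rescaling, we take $G=\Gamma=1$ except in the theorem statements. Any two values of $R_t$, or of $\widehat R_t$, then differ by at most 1.

## IV. Proposed Approach

The *incumbent* $x_t$ runs with the current step size. The *scout* $y_t$ detects when a faster learner would have done better. The *challenger* $z_t$ tries to realize that advantage, and it is redrawn whenever the scout raises an alarm. A fourth learner, the *guard* $v_t$, is needed only for the iterated construction.

The algorithm has one integer parameter $n\ge n_0:=2^{10}$. Write
$$\widehat\Delta_t(y)=\widehat R_t(x_t)-\widehat R_t(y),\qquad \Delta_t(y)=R_t(x_t)-R_t(y).$$

### A. Phases and Segments

The horizon is divided into *phases*. Within a phase the incumbent uses a constant step size $\eta$, which doubles when the phase ends. The first value $\eta_0$ is the smallest integer power of two that is at least $n^8/\sqrt T$. If $\eta_0>1/4$, the algorithm outputs a fixed point. Otherwise, in each phase put
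$$L=\eta^{-2},\qquad \beta=\min\{2^n\eta,\,1/2\},\qquad \theta=n^2/\eta .$$

A phase consists of *segments* of at most $L$ rounds. At the start of a segment, every learner is set to the incumbent's point and rounds are numbered from 1. We use the following terms.

- A *window* is a dyadic subinterval of $[1,L]$ of length at least $\beta^{-2}$. The shortest windows are *leaves*. There are at most $3n$ window lengths.
- A *level* is an integer $i\ge1$ with $2^i\eta\le\beta$. There are at most $n$ levels.
- A *type* is a pair $(i,\ell)$ of a level and a window length. There are at most $3n^2$ types.
- The *peak* of a sequence is its largest sum over an interval, possibly empty, of the segment's rounds so far.

### B. Testing All Step Sizes With One Scout

For each level $i$ and window $J$, draw an independent coin $\chi_{i,J}\in\{0,1\}$ with mean $q_i=n^{-4}4^{-i}$. The scout follows (1) with step size
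$$a_t=\eta+c_t,\qquad c_t=\sum_i\sum_{J\ni t}\chi_{i,J}\,2^i\eta .\tag{2}$$

Each type $(i,\ell)$ has a scalar *wealth* $\omega$, initially $n^{-3}$. Let $\varphi(\omega)=\omega\,\mathbb 1\{\omega<1\}$. If $J$ is the window of length $\ell$ containing $t$, the update is
$$\omega\leftarrow\omega+\chi_{i,J}\,2^i\eta\,\varphi(\omega)\,\widehat\Delta_t(y_t).\tag{3}$$
Wealth stays positive because $2^i\eta\le1/2$.

The guard is run only if $\beta<1/2$, and it uses step size $\beta$. Its weight $\gamma_t$ is reset to $2^{-n}$ at the start of each leaf and follows
$$\gamma_{t+1}=\min\{1,\ \gamma_t(1+\beta\widehat\Delta_t(v_t))\}.$$

The segment ends after the first round $\tau$ at which one of these conditions holds:

- (E1) $\tau=L$.
- (E2) $\sum_{t\le\tau}c_t^2>1$.
- (E3) Some wealth is at least 1.
- (E4) The peak of $\widehat\Delta_t(y_t)$, or of $\gamma_t\widehat\Delta_t(v_t)$, is at least $\theta$.

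### C. Adaptation via a Random Challenger

At the start of each segment, a *mode* is drawn independently. It specifies the challenger $z_t$ and a weight $\lambda_t\in[0,1]$.

- *Fixed step, one mode per level $i$.* The challenger uses step size $2^i\eta$, and $\lambda_t=1$.
- *Copy.* Either $(z_t,\lambda_t)=(y_t,1)$ or, if the guard is run, $(z_t,\lambda_t)=(v_t,\gamma_t)$.
- *Forced, one mode per type $(i,\ell)$.* At the start of each window $J$ of length $\ell$, the challenger copies the scout's point and the wealth of this type. During $J$ it runs (1)–(3) on these copies, with $\chi_{i,J}$ replaced by 1 and all other coins unchanged. The weight $\lambda_t$ is $\varphi$ of the copied wealth before round $t$.

Fixed-step mode $i$ has probability at least $1/(2i(i+1))$. Every other mode has probability at least $1/(8n^2)$. These lower bounds sum to at most 1.

Put $h_t=\lambda_t\widehat\Delta_t(z_t)$. Starting from $\pi_1=0$, the meta learner uses
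$$w_t=x_t+\pi_t\lambda_t(z_t-x_t),\qquad \pi_{t+1}=\Pi_{[0,1]}[\pi_t+\eta h_t].\tag{4}$$
If $H$ is the peak of $h_t$ at time $\tau$, the segment earns *credit* $Y=(H-1/\eta)_+$.

**Algorithm 1: Pruned Online Ensemble.**

```
Require: horizon T, parameter n
set η = η_0 and credit = 0; start the incumbent anywhere in W
while rounds remain do
    copy the incumbent to the other learners
    reset the segment's scalars and draw a mode
    repeat
        output w_t by (4), then update all learners and scalars
    until one of (E1)–(E4) holds
    credit = credit + Y
    if credit ≥ 4ηT then set η = 2η and credit = 0
end while
```

The credit is always less than $T$, so $\eta$ never exceeds $1/4$. Within a segment, the mode affects neither $\tau$ nor the incumbent, scout or guard.

### D. Efficiency Consideration

If $4^n\ge T$, then $\beta=1/2$ in every phase and the guard is never run. Coins are drawn when their windows begin, and a peak can be maintained with two scalars.

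For $n=\max\{n_0,\lceil\log_4T\rceil\}$, the algorithm therefore stores three models and $\mathcal O(\log^2T)$ scalars. Each round uses three values, three gradients, three projections and $\mathcal O(d+\log^2T)$ further arithmetic operations.

## V. Theoretical Results

### A. Theoretical Analysis

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1 (Dynamic Regret):** Under Assumption 1, for every comparator sequence with $P_T\le4^n\Gamma$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}_T(u)]\le C\,G\Gamma\sqrt{T\,(P_T/\Gamma+n^{16})}.$$
It keeps at most four base learners. For $n=\max\{n_0,\lceil\log_4T\rceil\}$ and $T\ge2$, it keeps **three**, and for **every** comparator sequence,
$$\mathbb E[\mathrm{Reg}_T(u)]\le C\,G\big(\sqrt{\Gamma TP_T}+\Gamma\sqrt T\log^8T\big).$$

*Proof Sketch:* Each doubling of $\eta$ is paid for by credit already earned, so a step size that is too large does no harm. While $\eta$ is too small, a fixed-step challenger has a fair chance of turning the incumbent's regret into credit, which eventually ends the phase.

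Two things could break this argument. Segments could end too often, or one segment could contain a large share of the regret while the wrong mode is running. Lemma 3 excludes the first possibility, and Lemma 4 excludes the second.

**Theorem 2 (Minimax Rate):** Under Assumption 1, for $T\ge2$, an algorithm with at most $4\log^*T$ base learners satisfies, for every comparator sequence,
$$\mathbb E[\mathrm{Reg}_T(u)]\le C\,G\Gamma\sqrt{T\,(1+P_T/\Gamma)}.$$

In N-OLS, $R_t=\sum_j[\boldsymbol\mu_t]_jR^j$, where $\boldsymbol\mu_t$ is the label distribution over known and new classes and $R^j$ is the risk on class $j$. Let $V_T=\sum_{t\ge2}\|\boldsymbol\mu_t-\boldsymbol\mu_{t-1}\|_1$.

**Corollary 1 (N-OLS):** Suppose Assumption 1 holds and $|R^j|\le B$ for all $j$. Then three base learners achieve
$$\mathbb E\sum_{t=1}^T\Big(R_t(w_t)-\min_{w\in\mathcal W}R_t(w)\Big)=\mathcal O\big(V_T^{1/3}T^{2/3}+\sqrt T\log^8T\big),$$
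with a constant depending only on $G\Gamma$ and $B$. With $4\log^*T$ learners, the factor $\log^8T$ disappears.

*Remark 1:* Unbiasedness is also the premise of the analysis in [1], and Corollary 1 does not remove it. The environment may not react to the learner's coins. The constants are very large, so the theorems are asymptotic statements about the number of models, and no practical speedup is claimed.

### B. Proof of Theorem 1

Let $\eta_\star$ be the smallest integer power of two that is at least $\max\{\eta_0,\sqrt{P_T/T}\}$. It suffices to prove
$$\mathbb E[\mathrm{Reg}_T(u)]\le C\big((1+P_T)/\eta_\star+\eta_\star T\big).$$
This is trivial if $\eta_\star>1/4$, so assume $\eta_\star\le1/4$.

For $t>T$, set $\widehat R_t=R_t=0$ and $u_t=u_T$, and let the last segment run to its end. The regret is unchanged, and there are at most $2T$ rounds.

Put $r_t=R_t(x_t)-R_t(u_t)$. For a sequence $f_t$ and an interval $I$, write $f(I)=\sum_{t\in I}f_t$. Let $P_I$ be the path length of $u$ inside $I$.

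The symbol $\nu_t$ denotes a sequence with $|\nu_t|\le4$ that is a martingale difference given the learner's coins. It may differ between inequalities, but it does not depend on $I$.

*Base Regret:* Part (a) of the first lemma is the standard analysis of [6]. Part (b) says that increasing the step size costs little in the rounds where it is increased.

**Lemma 1 (Gradient Steps):** Let $y_t$ follow (1), with $a_t>0$ determined before round $t$.

(a) For every interval $I$,
$$\sum_{t\in I}a_t\big(R_t(y_t)-R_t(u_t)\big)\le\tfrac12+P_I+\tfrac12\sum_{t\in I}a_t^2+\sum_{t\in I}a_t\nu_t.\tag{5}$$
In particular, if $a_t=a$ on $I$,
$$r(I)\le\sum_{t\in I}\widehat\Delta_t(y_t)+\frac{1/2+P_I}{a}+\frac{a|I|}2+\nu(I).\tag{6}$$

(b) If $y_1=x_1$, the incumbent uses step size $\eta$, and $a_t=\eta+c_t$ with $c_t\ge0$, then
$$\sum_{t\le s}c_t\Delta_t(y_t)\ge-\tfrac12\sum_{t\le s}(2\eta+c_t)^2-\sum_{t\le s}a_t\nu_t.\tag{7}$$

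*Proof of Lemma 1:* Projection is nonexpansive, so
$$a_t\langle\nabla\widehat R_t(y_t),y_t-u_t\rangle\le\tfrac12\|y_t-u_t\|^2-\tfrac12\|y_{t+1}-u_t\|^2+\tfrac12a_t^2 .$$
The inner product lies in $[-1,1]$ and has conditional mean at least $R_t(y_t)-R_t(u_t)$. Replacing $u_t$ by $u_{t+1}$ changes $\frac12\|y_{t+1}-u_t\|^2$ by at most $\|u_{t+1}-u_t\|$. Summing gives (5) with $|\nu_t|\le2$.

For (6), write $r_t=\Delta_t(y_t)+R_t(y_t)-R_t(u_t)$ and absorb $\Delta_t(y_t)-\widehat\Delta_t(y_t)$ into $\nu_t$.

For (b), let $\delta_t=y_t-x_t$. Nonexpansiveness gives
$$\tfrac12\|\delta_{t+1}\|^2\le\tfrac12\|\delta_t\|^2-\big\langle a_t\nabla\widehat R_t(y_t)-\eta\nabla\widehat R_t(x_t),\delta_t\big\rangle+\tfrac12(a_t+\eta)^2 .$$
The inner product is at most $2a_t$ in absolute value. By convexity at $y_t$ and at $x_t$, its conditional mean is at least
$$(a_t-\eta)\big(R_t(y_t)-R_t(x_t)\big)=-c_t\Delta_t(y_t).$$
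Summing from $\delta_1=0$ proves (7). □

*Meta Regret:* Credit is a real gain over the incumbent. Let $\Phi_\eta$ be the phase with step size $\eta$, empty if it is never reached, and let $Y_\eta$ be its total credit.

**Lemma 2 (Credit):** We have
$$\mathbb E[\mathrm{Reg}_T(u)]\le\mathbb E\sum_\eta\big(r(\Phi_\eta)+\eta|\Phi_\eta|/2-Y_\eta\big).$$

*Proof of Lemma 2:* Convexity and unbiasedness give $\mathbb E R_t(w_t)\le\mathbb E[R_t(x_t)-\pi_th_t]$. For $p\in\{0,1\}$, the update (4) gives
$$\eta h_t(p-\pi_t)\le\tfrac12(\pi_t-p)^2-\tfrac12(\pi_{t+1}-p)^2+\tfrac12\eta^2 .$$
Sum this over a segment in two ways: with $p=0$ throughout, and with $p=1$ exactly on an interval attaining the peak. Since $\pi_1=0$, the two bounds give $\sum_{t\le\tau}\pi_th_t\ge Y-\eta\tau/2$. Now sum over segments. □

*Analysis of One Segment:* In Lemmas 3–5, condition on the history before a segment. We define all learners, in all modes, for the full $L$ rounds by ignoring (E2)–(E4). Up to time $\tau$ they agree with the actual run. The first step shows that an early end usually means some mode would have earned credit.

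**Lemma 3 (Soundness):** We have $\mathbb E[\eta\tau+\min\{Y,\theta\}]\ge1/(32\eta)$.

*Proof of Lemma 3:* Summing over types,
$$\sum q_i2^i\eta\le3n^{-3}\eta,\qquad \sum q_i(2^i\eta)^2\le3n^{-2}\eta^2 .$$
Hence $\mathbb E\sum_{t\le L}c_t^2\le3n^{-2}+9n^{-6}$. By Markov's inequality, (E2) has probability at most $1/n$.

Fix a type $(i,\ell)$. Call it *misleading* if its wealth reaches 1 at a time when the peak of its forced mode is below $\theta$. Condition on all estimates and on the coins of the other types. Let $J_1,J_2,\dots$ be the windows of length $\ell$, let $\chi_s=\chi_{i,J_s}$, and let $h_t$ refer to this forced mode.

The values of $h_t$ on $J_s$ are determined by $\chi_1,\dots,\chi_{s-1}$. If $\chi_s=1$, the forced run coincides with the scout's run on $J_s$. The wealth $\omega_s$ at the end of $J_s$ therefore satisfies
$$\omega_s=\omega_{s-1}+\chi_s\,2^i\eta\,h(J_s).$$

Let $\sigma$ be the first $s$ for which the peak of $h$ is at least $\theta$ at the end of $J_s$. Set $\sigma=L/\ell+1$ if there is none. The event $\{s<\sigma\}$ is determined by $\chi_1,\dots,\chi_{s-1}$, so
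$$\mathbb E\,\omega_{\sigma-1}=n^{-3}+q_i2^i\eta\;\mathbb E\sum_{s<\sigma}h(J_s)\le n^{-3}+q_i2^i\eta\,\theta .$$

Suppose the type is misleading and its wealth reaches 1 during $J_s$. Then $\chi_s=1$, and $h_t=0$ for the rest of $J_s$ because $\varphi$ vanishes. Thus $s<\sigma$. The wealth stays constant after reaching 1, so $\omega_{\sigma-1}\ge1$.

By Markov's inequality and a union bound, some type is misleading with probability at most $3/n+3n^{-3}\eta\theta=6/n$.

With probability at least $1/2$, therefore, (E2) does not occur and no type is misleading. On this event, either $\tau=L$ and $\eta\tau=1/\eta$, or some forced or copy mode has peak at least $\theta$ at time $\tau$. The mode is drawn independently, so in the second case that mode is chosen with probability at least $1/(8n^2)$. It earns $Y\ge\theta/2$. Since $\theta/(16n^2)=1/(16\eta)$, the lemma follows. □

For the next two lemmas, suppose $\eta<\eta_\star$ and write $\eta_\star=2^k\eta$. Then $\eta_\star<2\sqrt{P_T/T}$. Since $P_T\le4^n$ and $\eta\ge n^8/\sqrt T$,
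$$2^k\le2^{n+1}/n^8 .\tag{8}$$
In particular $k\le n$, and $k$ is a level. Put
$$P=P_{[1,\tau]},\qquad b=2^{k+1}n^{14}/\eta .$$
The next lemma shows that a segment ends before much regret accumulates.

**Lemma 4 (Completeness):** With probability at least $1-8^{-n}$,
$$r([1,\tau])\le2P/\eta_\star+b.$$

*Proof of Lemma 4:* The proof has four steps.

*Step 1: What the absence of an alarm implies.* Let $s_0\le L$ be the last time with $\sum_{t\le s_0}c_t^2\le1$. It depends only on the coins, and $s_0\ge\tau-1$. Up to $s_0$ we have $\sum a_t^2\le4$ and $\sum(2\eta+c_t)^2\le9$.

Put $e_t=\widehat\Delta_t(y_t)-\Delta_t(y_t)$. Consider the martingales with the following increments:

- up to $s_0$, the terms $a_t\nu_t$ in (5) and in (7) for the scout;
- up to $s_0$, the term $\eta\nu_t$ from (6) for the incumbent, and the terms $c_te_t$ and $\eta e_t$;
- on each leaf, the term $\beta\nu_t$ from (6) for the guard, if it is run.

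There are at most $5+4^n$ of them. For each, the squared bounds on the increments sum to at most 64. Let $\mathcal E$ be the event that all of them stay within $[-n,n]$. The maximal Azuma–Hoeffding inequality, applied given the coins, yields
$$\Pr(\mathcal E^c)\le2(5+4^n)e^{-n^2/128}.$$

Let $s<\tau$. Every wealth started at $n^{-3}$ and has stayed below 1. Take logarithms in (3), use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and sum over types. This gives
$$\sum_{t\le s}c_t\widehat\Delta_t(y_t)\le9n^2\ln n+1.$$
Combining this with (7), on $\mathcal E$,
$$-5-n\le\sum_{t\le s}c_t\Delta_t(y_t)\le9n^2\ln n+1+n .\tag{9}$$

Now take a window $J\subseteq[1,\tau-1]$ with $P_J\le1$, and write
$$a_tr_t=c_t\Delta_t(y_t)+\eta\Delta_t(y_t)+a_t\big(R_t(y_t)-R_t(u_t)\big).$$
Bound the three sums over $J$ by (9), by the absence of (E4), and by (5), respectively. On $\mathcal E$,
$$\sum_{t\in J}a_tr_t\le(9n^2\ln n+2n+6)+(n^2+2n)+(2n+4)<n^3 .\tag{10}$$

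*Step 2: Controlling the tests nested inside a window.* For a window $J$, define
$$\rho_J=\eta\,r(J),\qquad S(J)=\sum_{J'\subseteq J}(\rho_{J'})_+^2 ,$$
where $J'$ ranges over windows. These quantities do not depend on the segment's coins. We claim that
$$\rho_J\ge0\quad\Longrightarrow\quad\sum_{J'\subseteq J}\rho_{J'}^2\le10n^2S(J).\tag{11}$$

For real numbers $\rho=\rho_0+\rho_1$, checking signs shows that
$$\big\|((\rho_0)_-,(\rho_1)_-)\big\|_2\le\rho_-+\big\|((\rho_0)_+,(\rho_1)_+)\big\|_2 .$$
Let $N_l$ and $A_l$ be the Euclidean norms of the negative and positive parts of $(\rho_{J'})$ at depth $l$ below $J$. Minkowski's inequality gives $N_{l+1}\le N_l+A_{l+1}$, and $N_0=0$. Hence $N_l^2\le3nS(J)$ by Cauchy–Schwarz. Summing over at most $3n$ depths and adding the positive parts proves (11).

*Step 3: Large regret is detected.* Call $J$ *light* if $P_J\le1$ and $S(J)\le n^6$, and *heavy* otherwise. Subwindows of light windows are light. Define
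$$S_t=\sum_{J\subseteq[1,t],\ J\text{ light}}(\rho_J)_+^2 .$$
We show that
$$\Pr\big(\mathcal E\cap\{S_{\tau-1}\ge n^{13}\}\big)\le e^{-n^2/128}.\tag{12}$$

Condition on all estimates. This fixes every $\rho_J$ and leaves the coins independent. Let $t_\ast$ be the first time with $S_{t_\ast}\ge n^{13}$. If there is none, the event in (12) cannot occur.

Some single window length contributes at least $n^{12}/3$ to $S_{t_\ast}$. Among the light windows of that length in $[1,t_\ast]$, discard those with $\rho_J<4n^3\sqrt{|J|/L}$. They contribute at most $16n^6$ in total. The remaining family $\mathcal T$ consists of disjoint windows and satisfies
$$\sum_{J\in\mathcal T}\rho_J^2\ge n^{12}/4.$$

For $J\in\mathcal T$, choose the integer $i$ with $2n^3\le2^i\rho_J<4n^3$. Lightness gives $\rho_J\le n^3$, so $i\ge1$. Also $2^i<\sqrt{L/|J|}\le\beta/\eta$, so $i$ is a level.

The base step $\eta$ and the coins of windows containing $J$ all contribute nonnegative amounts to $\sum_{t\in J}a_tr_t$. Therefore
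$$\sum_{t\in J}a_tr_t\ge2n^3\chi_{i,J}+X_J,\qquad X_J=\sum_{i'}\sum_{J'\subsetneq J}\chi_{i',J'}\,2^{i'}\rho_{J'} .$$
The subwindows of each length partition $J$, so $\mathbb EX_J\ge0$. By (11),
$$\mathrm{Var}(X_J)\le n\cdot n^{-4}\cdot10n^2\cdot n^6=10n^5 .$$
Chebyshev's inequality gives $\Pr(X_J\ge-n^3)\ge1/2$.

The event $\{\chi_{i,J}=1,\ X_J\ge-n^3\}$ thus has probability at least $q_i/2\ge\rho_J^2/(32n^{10})$. These events involve disjoint sets of coins for different $J\in\mathcal T$. The probability that none occurs is therefore at most $e^{-n^2/128}$.

On the event in (12) we have $t_\ast\le\tau-1$, so (10) prevents all of them. This proves (12).

*Step 4: Summing the regret.* By Steps 1 and 3 and $n\ge2^{10}$, with probability at least $1-8^{-n}$ the event $\mathcal E$ holds and $S_{\tau-1}<n^{13}$. Work on this event.

By (6) for the incumbent, a leaf $J\subseteq[1,\tau-1]$ with $P_J\le1$ has $\rho_J\le2+2n$, so it is light. Hence $[1,\tau-1]$ is partitioned into

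- the light windows that are maximal within $[1,\tau-1]$, and
- at most $P+1$ *remainders*, namely the heavy leaves and one incomplete leaf.

We first count the maximal light windows. The minimal heavy windows in $[1,\tau-1]$ are disjoint, and at most $P$ of them have $P_J>1$. Each of the others has two light children $J_0,J_1$ with
$$n^6<S(J)\le3\big(S(J_0)+S(J_1)\big).$$
Since $S_{\tau-1}<n^{13}$, there are at most $3n^7$ of these.

The parent of a maximal light window contains either the round $\tau$ or a minimal heavy window in $[1,\tau-1]$. So there are at most $6n(P+4n^7)$ maximal light windows. By Cauchy–Schwarz, the sum of $\rho_J$ over them is at most
$$\sqrt{6n^{14}(P+4n^7)}\le2^{-k}P+\tfrac32\,2^kn^{14}+5n^{11}.\tag{13}$$

Next consider the remainders. If $\beta=1/2$, each has length at most 4, and their total regret is at most $4(P+1)\le(P+1)/\eta_\star$.

Otherwise $\beta=2^n\eta$ and the guard is run. Put $g_t=\gamma_t\widehat\Delta_t(v_t)$, and let $I$ be a prefix of a leaf. Before any reset, $\beta g_t\ge\gamma_{t+1}-\gamma_t$, so $g(I)\ge-2^{-n}/\beta$.

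The function $\psi(\gamma)=\gamma-\ln\gamma$ has its minimum value 1 at $\gamma=1$. Clipping at 1 therefore does not increase it, and
$$\psi(\gamma_{t+1})\le\psi(\gamma_t)+\beta g_t-\beta\widehat\Delta_t(v_t)+\beta^2 .$$
Summing over $I$ gives $\sum_{t\in I}\widehat\Delta_t(v_t)\le g(I)+n/\beta$. With (6) and $\mathcal E$, this yields
$$r(I)\le g(I)+(P_I+2n+1)/\beta .$$

Because (E4) has not occurred, $g([1,\tau-1])<\theta$. The leaves that are not remainders contribute at least $-4^n2^{-n}/\beta=-1/\eta$ to this sum. The total regret on the remainders is therefore at most
$$\theta+\frac1\eta+\frac{(2n+2)(P+1)}\beta\le\frac{n^2+1}\eta+\frac{P+1}{\eta_\star},$$
where the last step uses (8).

Add (13) divided by $\eta$, the bound for the remainders, and $r_\tau\le1$. The total is at most $2P/\eta_\star+b$. □

The two properties together bound the incumbent's regret by the *truncated* credit.

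**Lemma 5 (Regret of a Segment):** If $\eta_\star=2^k\eta$ with $k\ge1$, then
$$\mathbb E\,r([1,\tau])\le C\,\mathbb E\big[P/\eta_\star+\eta_\star\tau+k^2\min\{Y,b\}\big].$$

*Proof of Lemma 5:* Put $Z=r([1,\tau])-2P/\eta_\star-\eta_\star\tau/2$. For any of the sequences $\nu_t$, Doob's inequality gives
$$\mathbb E\max_{s\le L}|\nu([1,s])|\le8\sqrt L=8/\eta.$$
Below, $M$ and $M'$ denote maxima of this kind.

By (6) for the incumbent, $Z\le(1+4^n)/\eta+M$. Lemma 4 then gives
$$\mathbb E(Z-b)_+\le8^{-n}(1+4^n)/\eta+\mathbb EM\le9/\eta .$$

Let $Y^\star$ be the credit that fixed-step mode $k$ would earn. Applying (6) with $a=\eta_\star$ gives $Y^\star\ge Z-2/\eta-M'$. The mode is independent of $Y^\star$, and it equals mode $k$ with probability at least $1/(2k(k+1))$. Hence
$$\mathbb E\min\{Z,b\}\le\mathbb E\min\{Y^\star,b\}+\frac{10}\eta\le2k(k+1)\,\mathbb E\min\{Y,b\}+\frac{10}\eta .$$

Add the two bounds. Since $\theta\le b$, Lemma 3 bounds the remaining $19/\eta$ by $C\,\mathbb E[\eta\tau+\min\{Y,b\}]$. □

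*Combining the Phases:* We split the sum in Lemma 2 at $\eta_\star$.

First take $\eta=2^{-k}\eta_\star$ with $k\ge1$. Before the last segment of the phase, its credit is below $4\eta T$. So the sum of $\min\{Y,b\}$ over its segments is at most $4\eta T+b$. Whether a segment belongs to the phase is known when the segment starts. Summing Lemma 5 therefore gives
$$\mathbb E\,r(\Phi_\eta)\le C\,\mathbb E\Big[\frac{P_{\Phi_\eta}}{\eta_\star}+\eta_\star|\Phi_\eta|\Big]+Ck^2\Big(2^{-k}\eta_\star T+\frac{n^{14}\eta_\star}{\eta^2}\Big).$$
We have $\sum_kk^22^{-k}<\infty$, $k\le n$, and $\sum_\eta\eta^{-2}\le2T/n^{16}$. These phases thus contribute at most $C(P_T/\eta_\star+\eta_\star T)$ to Lemma 2.

Now take $\eta\ge\eta_\star$ and apply (6) to the incumbent on $\Phi_\eta$. The noise has mean zero, because membership of a round in $\Phi_\eta$ is known before that round. These phases contribute at most
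$$\frac{1+P_T}{\eta_\star}+\mathbb E\sum_{\eta\ge\eta_\star}\big(\eta|\Phi_\eta|-Y_\eta\big).$$

Let $\bar\eta$ be the last step size used, so that $\sum_\eta\eta|\Phi_\eta|\le2\bar\eta T$. If $\bar\eta\le\eta_\star$, the sum inside the expectation is at most $2\eta_\star T$. If $\bar\eta>\eta_\star$, the phase with step size $\bar\eta/2\ge\eta_\star$ ended with credit at least $2\bar\eta T$, so the sum is nonpositive.

This proves the first bound of Theorem 1. The second follows from Section IV-D and $P_T\le T\le4^n$. □

### C. Proof of Theorem 2

Define
$$n_1=\max\{n_0,\lceil\log_4T\rceil\},\qquad n_{j+1}=\max\{n_0,\lceil8\log_2n_j\rceil\}.$$
Let $m\ge1$ be the first index with $n_m=n_0$. The sequence decreases strictly up to $m$, and $4^{n_{j+1}}\ge n_j^{16}$.

We first check that $m\le\log^*T$. Let $t_j$ be the $j$-fold binary logarithm of $T$. If $t_1<5$, then $m=1$. Otherwise, induction gives $n_j\le\max\{n_0,16t_j\}$ as long as $t_j\ge5$, because $\lceil8\log_2(16t_j)\rceil\le33+8t_{j+1}$. At the last such index we have $t_j<32$, so $n_j=n_0$.

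Run Algorithm 1 with each of the parameters $n_1,\dots,n_m$. This uses at most $4m$ base learners. Average the outputs $w_t^j$ by Hedge, with learning rate $T^{-1/2}$, prior proportional to $2^{-(m-j+1)}$, and losses $\widehat R_t(w_t^j)-\widehat R_t(w_t^1)\in[-1,1]$.

For such losses, Hedge has regret at most $\sqrt T(\ln(1/p_j)+1/2)$ against an expert with prior weight $p_j$ [17]. By convexity and unbiasedness, the expected cumulative risk of the average exceeds that of copy $j$ by at most $2(m-j+1)\sqrt T\le2n_j\sqrt T$.

Given $u$, choose the largest $j\le m$ with $P_T\le4^{n_j}$. One exists because $P_T\le T\le4^{n_1}$. Theorem 1 bounds the total expected regret by $C\sqrt{T(P_T+n_j^{16})}$. If $j=m$, then $n_j=n_0$ is an absolute constant. If $j<m$, then $P_T>4^{n_{j+1}}\ge n_j^{16}$. In both cases the bound is at most $C\sqrt{T(1+P_T)}$. □

### D. Proof of Corollary 1

We use the blocking argument of [3]. Cut the horizon into blocks of length $D$. On each block, let $u_t$ minimize the risk of the block's first round. Then $P_T\le\Gamma T/D$.

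Since $|R_t(w)-R_{t-1}(w)|\le B\|\boldsymbol\mu_t-\boldsymbol\mu_{t-1}\|_1$, we have
$$\sum_t\Big(R_t(u_t)-\min_wR_t(w)\Big)\le2BDV_T.$$
By Theorem 1, the expected regret is at most
$$CG\Gamma\big(T/\sqrt D+\sqrt T\log^8T\big)+2BDV_T .$$
Take $D=\min\{T,\lceil(T/V_T)^{2/3}\rceil\}$, with $D=T$ if $V_T=0$, and note that $V_T\le2T$. Using Theorem 2 in place of Theorem 1 gives the second claim. □

## VI. Conclusion

An online ensemble does not need one model for each candidate step size. In an oblivious environment, three base learners attain the minimax dynamic regret up to an additive $\mathcal O(\sqrt T\log^8T)$, even with noisy and nonconvex risk estimates. At most $4\log^*T$ learners attain the minimax rate for every path length. This paper does not settle whether a constant number of learners can also do so for path lengths below $\log^{16}T$, or whether the construction can be tuned to compete at practical horizons.

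## References

[1] Y.-Y. Qian, Y. Bai, Z.-Y. Zhang, P. Zhao, and Z.-H. Zhou, "Handling new class in online label shift," *IEEE Trans. Knowl. Data Eng.*, 2025, doi: 10.1109/TKDE.2025.3583138.

[2] R. Wu, C. Guo, Y. Su, and K. Q. Weinberger, "Online adaptation to label distribution shift," in *Proc. NeurIPS*, 2021.

[3] Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama, and Z.-H. Zhou, "Adapting to online label shift with provable guarantees," in *Proc. NeurIPS*, 2022.

[4] D. Baby, S. Garg, T. Yen, S. Balakrishnan, Z. C. Lipton, and Y.-X. Wang, "Online label shift: Optimal dynamic regret meets practical algorithms," in *Proc. NeurIPS*, 2023.

[5] Y.-Y. Qian, P. Zhao, Y.-J. Zhang, M. Sugiyama, and Z.-H. Zhou, "Efficient non-stationary online learning by wavelets with applications to online distribution shift adaptation," in *Proc. ICML*, 2024.

[6] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

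[7] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *Proc. NeurIPS*, 2018.

[8] P. Zhao, Y.-F. Xie, L. Zhang, and Z.-H. Zhou, "Efficient methods for non-stationary online learning," *J. Mach. Learn. Res.*, vol. 26, 2025.

[9] Z. Lu and E. Hazan, "On the computational efficiency of adaptive and dynamic regret minimization," arXiv:2207.00646.

[10] "Revisiting universal online convex optimization," arXiv:2612.49342.

[11] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," in *Proc. ICML*, 2015.

[12] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," in *Proc. COLT*, 2019.

[13] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," in *Proc. COLT*, 2021.

[14] A. Sani, G. Neu, and A. Lazaric, "Exploiting easy data in online optimization," in *Proc. NeurIPS*, 2014.

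[15] G. Shafer, "Testing by betting: A strategy for statistical and scientific communication," *J. Roy. Statist. Soc. A*, vol. 184, 2021.

[16] Q. Wu, C. Wang, J. Langford, P. Mineiro, and M. Rossi, "ChaCha for online AutoML," in *Proc. ICML*, 2021.

[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.
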